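# Maximum entropy learning entails knowledge in every norm only on ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Díaz-Pachón, Gallegos, Hössjer and Rao, an agent who has learned a proposition knows it only if no ball around the true world has lost probability. We ask when maximum entropy updating guarantees this. Let the possible worlds form a convex body with a uniform prior, and let the features be the coordinates. We prove that learning entails knowledge, in every interior world and for every norm, if and only if the body is an ellipsoid. No other choice of prior rescues any other body. The positive half is an analogue of Anderson's inequality for exponential tilts, with a dimension-free remainder of optimal order. The remainder makes the conclusion valid for large finite samples, in all norms simultaneously. On the cube, which models $n$ coins, learning entails knowledge for every $\ell_p$ norm. Yet in almost all worlds there is a norm ball around the truth whose probability falls from exponentially close to one to exponentially close to zero.

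## 1. Introduction

### 1.1. Learning and knowledge acquisition

Knowledge is traditionally understood as true belief that is also justified. Hössjer, Díaz-Pachón and Rao [8] turned this into a mathematical theory of learning and knowledge acquisition (LKA). An agent $\mathcal A$ *learns* a proposition when data move his belief in the right direction. He *knows* it when, in addition, his posterior is more concentrated around the true world $x_0$ than his prior, at every scale of a metric $d$.

Díaz-Pachón, Gallegos, Hössjer and Rao [5] studied agents who match observed features by maximum entropy. They showed that too few features prevent *full* knowledge, that is, a point mass at $x_0$. Their Example 3, with $n$ coins and one feature per coin, is of this kind. This leaves a more basic question: does such an agent acquire knowledge at all? Since the theory does not prescribe $d$, one would like an answer that does not depend on the norm used to measure errors. We establish the following.

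**Claim 1.** *With coordinate features and a uniform prior on a convex body, learning entails knowledge in every interior world and every norm exactly when the body is an ellipsoid.*

### 1.2. Active information of balls

The question is whether the exponential tilt with mean $x_0$ increases the probability of all convex sets that are symmetric about $x_0$. This is a comparison of peakedness in the sense of Sherman [13]. For a Gaussian prior the tilt is a translate, and a positive answer is given by Anderson's inequality [2]. Pinelis [11] found exact bounds for this Gaussian case.

Anderson's theorem concerns translates of a symmetric distribution, and it does not reach the present setting. Letac, Mattner and Piccioni [9, Theorem 2] showed that only Gaussian laws have all their tilts symmetric. On a bounded set, tilting produces skewness, which can work against concentration. Hart and Rinott [7] proved dominance results for the Bayesian posterior probability of the true state, but these concern its distribution over the data and involve no metric. We know of no earlier result on the question above for non-Gaussian priors.

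### 1.3. The novelties of this article

**(i)** We prove an Anderson inequality for tilts of uniform and beta distributions on ellipsoids. Its remainder depends on neither the dimension nor the norm.

**(ii)** We prove the converse for arbitrary priors, which gives a characterization of ellipsoids.

**(iii)** We show that on ellipsoids knowledge in all norms survives sampling error, which is false for Gaussian priors.

**(iv)** We answer the question for the coins of [5], where the verdict depends drastically on the norm.

### 1.4. Organization of article

Section 2 contains the definitions. Section 3 treats (i)–(iii), Section 4 treats (iv), and Section 5 is a discussion. All proofs are in the Supplement that follows.

## 2. Learning, knowledge and Gibbs posteriors

A *prior* is a probability measure $\mathbf P_0$ on $\mathbb R^n$ whose support $\mathcal X$ is convex with nonempty interior, and for which $Z(\boldsymbol\lambda)=\mathbf E_0e^{\boldsymbol\lambda\cdot X}$ is finite for all $\boldsymbol\lambda$. When $\mathcal X$ is compact, it is a *convex body*. The true world $x_0$ is always an interior point of $\mathcal X$, and $|\cdot|$ is the Euclidean norm.

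The features are $f_i(x)=x_i$, so the Gibbs distributions are
$$\mathbf Q_{\boldsymbol\lambda}(dx)=e^{\boldsymbol\lambda\cdot x}\,\mathbf P_0(dx)/Z(\boldsymbol\lambda).$$
Their mean $\boldsymbol\mu(\boldsymbol\lambda)=\nabla\log Z(\boldsymbol\lambda)$ is a homeomorphism from $\mathbb R^n$ onto the interior of $\mathcal X$ [3, Theorem 3.6]. An agent who estimates the features by $\hat{\boldsymbol\mu}$ adopts the Gibbs distribution with that mean. As in [5, Proposition 3.1], unlimited data lead to
$$\mathbf P_\infty=\mathbf Q_{\boldsymbol\lambda},\qquad \boldsymbol\mu(\boldsymbol\lambda)=x_0 .$$

The *active information* [4] of a set under a posterior $\mathbf P$ is $I^+(\mathsf A)=\log[\mathbf P(\mathsf A)/\mathbf P_0(\mathsf A)]$. A proposition is identified with the Borel set $\mathsf T$ of worlds where it is true.

**Definition 2.1** ([5, 8]). The agent *learns* the proposition if K1 holds, and *acquires knowledge* about it if K1–K3 hold.

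- **K1.** $I^+(\mathsf T)>0$ if $x_0\in\mathsf T$, and $I^+(\mathsf T)<0$ otherwise.
- **K2.** $x_0$ is in the support of $\mathbf P$.
- **K3.** $I^+(\mathsf B)\ge0$ for every closed $d$-ball $\mathsf B$ centered at $x_0$, strictly for at least one.

We consider metrics $d(x,y)=\|x-y\|$ given by norms.

**Definition 2.2.** A prior is *justifying* for a norm if, for every $x_0$, an agent with posterior $\mathbf P_\infty$ acquires knowledge about every proposition that he learns.

**Proposition 2.3.** *A prior is justifying for a norm if and only if, for every $x_0$ and every closed ball $\mathsf B$ of that norm centered at $x_0$,*
$$\mathbf P_\infty(\mathsf B)\ge\mathbf P_0(\mathsf B).\tag{1}$$

Being justifying for all norms, or for all inner product norms, is invariant under invertible affine maps.

## 3. LKA on convex bodies

### 3.1. An Anderson inequality for Gibbs distributions

By affine invariance, it is enough to state the result for the unit ball.

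**Theorem 3.1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $n\ge1$ and $\beta\ge0$, and let $\mathbf P_0$ have density proportional to $(1-|x|^2)^\beta$ on the Euclidean unit ball. For every $|x_0|<1$ and every convex body $\mathsf K=-\mathsf K$, the set $\mathsf B=x_0+\mathsf K$ satisfies*
$$\mathbf P_\infty(\mathsf B)-\mathbf P_0(\mathsf B)\ \ge\ c\,|x_0|^2\,\mathbf P_0(\mathsf B)\,\bigl(1-\mathbf P_0(\mathsf B)\bigr).\tag{2}$$

**Remark 1.** The exponent 2 cannot be lowered. Fix $n$ and $\beta$, let $\mathsf K$ be the Euclidean ball of radius $1/2$, and let $x_0\to0$. By symmetry, $(\mathbf P_\infty-\mathbf P_0)(\mathsf K)=O(|x_0|^2)$. Passing from $\mathsf K$ to $\mathsf B$ alters a set of volume $O(|x_0|)$, on which the two densities differ by $O(|x_0|)$. Hence the left side of (2) is $O(|x_0|^2)$. ∎

### 3.2. Fundamental limits of justification

**Theorem 3.2.** *For a convex body $\mathcal X\subset\mathbb R^n$, the following are equivalent.*

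1. *The uniform prior on $\mathcal X$ is justifying for all norms.*
2. *Some prior with support $\mathcal X$ is justifying for all inner product norms.*
3. *$\mathcal X$ is an ellipsoid.*

*If $\mathcal X$ is not an ellipsoid, then for every prior with support $\mathcal X$ there are worlds arbitrarily close to the prior mean in which (1) fails for some inner product norm.*

This proves Claim 1. It applies, for instance, to the parameter space of two coins, and to that of a die with three faces. In both cases the features identify $x_0$ and the agent has observed them without error. Even so, whatever his prior, there are a world and a Mahalanobis distance for which none of what he learns is knowledge.

### 3.3. Finite data

**Corollary 3.3.** *In the setting of Theorem 3.1, let $x_0\ne0$ and $\boldsymbol\mu(\boldsymbol\lambda)=x_0$. If $|\hat{\boldsymbol\lambda}-\boldsymbol\lambda|\le c|x_0|^2/5$, then $\mathbf Q_{\hat{\boldsymbol\lambda}}$ satisfies K2 and K3 for all norms. Consequently, suppose that $\hat{\boldsymbol\mu}\to x_0$ in probability as the sample size grows. Then, with probability tending to one, every learned proposition is known in all norms simultaneously.*

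**Remark 2.** This fails for the prior $N(0,I)$ when $n\ge2$. The posterior is then $N(\hat{\boldsymbol\mu},I)$. Unless $\hat{\boldsymbol\mu}$ is an exact multiple of $x_0$, there is $u\perp x_0$ with $u\cdot\hat{\boldsymbol\mu}\neq0$. The slab $\{|u\cdot(x-x_0)|<1\}$ loses probability, and so do ellipsoids centered at $x_0$ that approximate it closely. ∎

## 4. LKA for independent coordinates

After rescaling, the coins of [5, Example 3] correspond to the uniform prior on $[-1,1]^n$. Call a norm *monotone* if it is a nondecreasing function of $|y_1|,\dots,|y_n|$. All weighted $\ell_p$ norms are monotone.

**Proposition 4.1.** *The uniform prior on $[-1,1]^n$ is justifying for every monotone norm.*

By Theorem 3.2, some other norm must fail when $n\ge2$. In high dimensions the failure is nearly total. Call $x_0$ *typical* if $1/4\le|x_{0i}|\le3/4$ for at least $n/4$ indices. By Hoeffding's inequality, the typical worlds have prior probability at least $1-e^{-n/8}$.

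**Theorem 4.2.** *Let $\mathbf P_0$ be uniform on $[-1,1]^n$, let $x_0$ be typical, and let $\Pi$ be the orthogonal projection onto $\mathbb Rx_0$. Let $\mathsf B$ be the ball of radius $17/16$ around $x_0$ for the norm*
$$\|y\|=\max\{\|\Pi y\|_\infty,\ \|y-\Pi y\|_\infty\}.$$
*Then, for an absolute constant $c_1>0$,*
$$\mathbf P_0(\mathsf B)\ge1-2e^{-c_1n},\qquad \mathbf P_\infty(\mathsf B)\le3e^{-c_1n}.$$

**Example 1 (Identical coins).** Suppose that all coins land heads with probability $3/4$, so that $x_0=(1/2,\dots,1/2)$. The norm becomes $\max\{|\bar y|,\max_i|y_i-\bar y|\}$, which records the average error and the largest deviation from it. The proposition with truth set $\mathsf B$ is true, and for large $n$ a person without data is almost certain of it. After infinitely many flips, $\mathcal A$ is almost certain that it is false. ∎

Among priors with iid coordinates, only one family avoids failure in every dimension.

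**Proposition 4.3.** *Let $\mathbf Q$ be a prior on $\mathbb R$. Then $\mathbf Q^{\otimes n}$ is justifying for all norms and all $n$ if and only if $\mathbf Q$ is Gaussian.*

## 5. Discussion

### 5.1. Summary

The limits found in [5] come from posteriors that cannot concentrate enough. The limit found here is different: exact and identifying information can make beliefs *less* concentrated around the truth. With coordinate features on a convex body, this can be excluded for all norms only on an ellipsoid. There the gain is uniform over norms and stable under sampling error.

### 5.2. Extensions

Corollary 3.3 does not depend on how $\hat{\boldsymbol\lambda}$ was obtained. It therefore also covers the plug-in secondary learner of [5, Section 5.2], when both the primary and the secondary sample are large.

We have determined the compact supports of the priors that are justifying for all norms, but not all such priors. Densities $e^{-U(|x|^2)}$ with $U$ convex and increasing are natural candidates. We also do not know which bodies become admissible when $n$ nonlinear features are allowed.

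# Supplement: Proofs of results

## S1. Proofs of results from Section 2

**Proof of Proposition 2.3.** If $x_0$ is the prior mean, then $\mathbf P_\infty=\mathbf P_0$. Nothing is learned, and (1) holds.

Otherwise let $L=d\mathbf P_\infty/d\mathbf P_0$. Since $\log L$ is affine,
$$\log L(x_0)=\mathbf E_{\mathbf P_\infty}\log L=D(\mathbf P_\infty\|\mathbf P_0)>0.$$
Thus the proposition $\{L>1\}$ is true and is learned, and small balls around $x_0$ have positive active information. Condition K2 always holds. So learning entails knowledge at $x_0$ exactly when K3 holds, and K3 is equivalent to (1). ∎

## S2. Proofs of results from Section 3

We use two published results.

- **Prékopa's theorem** [12]. Marginals of log-concave functions are log-concave.
- **The dilation inequality** of Lovász and Simonovits [10], in the form of [6, equation (2) and Theorem 1]. Let $Y$ be a log-concave random vector, possibly supported on an affine subspace. For a convex body $\mathsf K=-\mathsf K$ and $a\ge1$,
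$$\Pr(Y\notin a\mathsf K)\le\Pr(Y\notin\mathsf K)^{(a+1)/2}.$$

The proof of Theorem 3.1 starts by slicing orthogonally to $x_0$ and applying Prékopa's theorem, as in the Gaussian argument of [11]. Here the slices have different radii. We will see that a slice has a larger share in $\mathsf B$ if it is smaller and also closer to $x_0$ in *hyperbolic* distance. We then transport the prior to the posterior using only moves of this kind.

### Notation

The case $x_0=0$ is trivial. By rotational symmetry, assume that $x_0=me_1$ with $0<m<1$, so that $\boldsymbol\lambda=\lambda e_1$ with $\lambda>0$. Put
$$k=n+1+2\beta\ge2,\qquad \kappa=\lambda(1-m^2)/m,\qquad Z=Z(\boldsymbol\lambda)>1,$$
and write $\mathbf E$ for expectation under $\mathbf P_\infty$.

Under both measures, $X=(S,\sqrt{1-S^2}\,V)$, where $V$ is independent of $S$ and has density proportional to $(1-|v|^2)^\beta$ on the unit ball of $\mathbb R^{n-1}$. Thus $V$ is symmetric and log-concave. It is absent when $n=1$. Under $\mathbf P_0$, the density of $S$ is proportional to $g(s)=(1-s^2)^{k/2-1}$.

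Let $\pi_0$ and $\pi$ be the laws of $\xi=\operatorname{artanh}S$ under $\mathbf P_0$ and $\mathbf P_\infty$. Set $\nu=\pi-\pi_0$ and $\xi_0=\operatorname{artanh}m$. The density of $\pi_0$ is proportional to $\cosh^{-k}\xi$, and
$$\ell(\xi)=\frac{d\pi}{d\pi_0}(\xi)=\frac{e^{\lambda\tanh\xi}}{Z}$$
is strictly increasing. We have $\ell(0)<1<\ell(\xi_0)$, the second inequality by Section S1. Define
$$h(\xi)=\Pr\bigl\{(\tanh\xi-m,\ V/\cosh\xi)\in\mathsf K\bigr\}.$$
Then $\bar h:=\int h\,d\pi_0=\mathbf P_0(\mathsf B)$, and the left side of (2) is $\Delta:=\int h\,d\nu$.

Finally, let $\varphi(u)$ be the distance from $u$ to the nearest integer. This function is continuous, even and subadditive, and it equals $\min(u,1-u)$ on $[0,1]$.

### Four lemmas

The bounds on $\kappa$ below are known bounds of Amos type [1] for a ratio of Bessel functions. We include a short proof.

**Lemma S1.** *We have $k\le\kappa\le k+1$ and $\mathbf ES^2-\mathbf E_0S^2\ge m^2/3$.*

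*Proof.* Direct differentiation gives
$$((1-s^2)g)'=-ksg,\qquad ((1-s^2)^2g)''=(k+2)((k+1)s^2-1)g.$$
Multiply by $e^{\lambda s}$ and integrate by parts. The boundary terms vanish, so
$$km=\lambda\,\mathbf E(1-S^2),\qquad (k+2)\,\mathbf E[(k+1)S^2-1]=\lambda^2\,\mathbf E[(1-S^2)^2].\tag{3}$$
The second identity at $\lambda=0$ gives $\mathbf E_0S^2=1/(k+1)$. By Jensen's inequality and the first identity, its right side is at least $k^2m^2$. Hence
$$\mathbf ES^2-\mathbf E_0S^2\ge\frac{k^2m^2}{(k+1)(k+2)}\ge\frac{m^2}3 .$$

Differentiating the first identity in $\lambda$ gives
$$k\operatorname{Var}S=\mathbf E(1-S^2)-\lambda\operatorname{Cov}(S,S^2).$$
The covariance equals $\operatorname{Cov}(|S|\tanh(\lambda|S|),S^2)$. It is nonnegative because both arguments increase with $|S|$. Therefore $0\le\operatorname{Var}S\le(1-m^2)/(k+1)$. Inserting this into $km=\lambda(1-m^2-\operatorname{Var}S)$ gives the bounds on $\kappa$. ∎

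**Lemma S2.** *If $\xi<\xi_0$ and $|\xi|\le\xi'\le2\xi_0-\xi$, then*
$$h(\xi')-h(\xi)\ge\tfrac14(\tanh^2\xi'-\tanh^2\xi)\,h(\xi)(1-h(\xi))\ge0 .$$

*Proof.* Let $H(t,\rho)=\Pr\{(t,\rho V)\in\mathsf K\}$. As a function of $t$ it is even, and it is log-concave by Prékopa's theorem. It is therefore nonincreasing in $|t|$.

Put $t=|\tanh\xi-m|$ and $\rho=1/\cosh\xi$, and define $t',\rho'$ likewise from $\xi'$. Then $a=\rho/\rho'\ge1$. Since $|\xi'-\xi_0|\le|\xi-\xi_0|$,
$$\frac{t'}{\rho'}=\frac{\sinh|\xi'-\xi_0|}{\cosh\xi_0}\le\frac{\sinh|\xi-\xi_0|}{\cosh\xi_0}=\frac t\rho .$$
Thus $t'\le t/a$, and the dilation inequality gives
$$h(\xi')\ge H(t/a,\rho/a)=\Pr\{(t,\rho V)\in a\mathsf K\}\ge1-(1-h(\xi))^{(a+1)/2}.$$
Let $\gamma=(\tanh^2\xi'-\tanh^2\xi)/4=(\rho^2-\rho'^2)/4$. Then $0\le\gamma\le(1-a^{-2})/4\le\min\{1,(a-1)/2\}$. Consequently
$$(1-h)^{(a+1)/2}\le(1-h)^{1+\gamma}\le(1-h)(1-\gamma h)\qquad\text{for }h\in[0,1],$$
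which proves the lemma. ∎

The next lemma shows that tilting moves $\xi$ away from $0$ and, at the same time, toward $\xi_0$.

**Lemma S3.** *There are an absolute constant $c_0>0$ and a number $\tau\ge c_0\min(1,km^2)$ such that:*

- *(a) $\nu(J)\ge\tau\varphi(\pi_0(J))$ for every interval $J$ symmetric about $\xi_0$;*
- *(b) $-\nu(J)\ge\tau\varphi(\pi_0(J))$ for every interval $J$ symmetric about $0$;*
- *(c) $\ell\le1-\tau$ on $(-\infty,0]$, and $\ell\ge1+\tau$ on $[\xi_0,\infty)$.*

*Proof. Step 1: two monotone likelihood ratios.* The likelihood ratio of $|\xi|$, under $\pi$ against $\pi_0$, is $R_1=\cosh(\lambda S)/Z$. It increases with $|\xi|$.

Let $R_2$ be the likelihood ratio of $\eta=|\xi-\xi_0|$. It is the average of $\ell(\xi_0\pm\eta)$ with weights proportional to $\cosh^{-k}(\xi_0\pm\eta)$. Put $\zeta=\operatorname{artanh}(m\tanh\eta)$, which increases with $\eta$. The addition formulas give
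$$\frac{\cosh(\xi_0+\eta)}{\cosh(\xi_0-\eta)}=e^{2\zeta},\qquad \lambda\bigl(\tanh(\xi_0\pm\eta)-m\bigr)=\pm\frac\kappa2\sinh2\zeta-\kappa\sinh^2\zeta .$$
Therefore
$$R_2=\ell(\xi_0)\,e^{-\kappa\sinh^2\zeta}\,\frac{\cosh A}{\cosh k\zeta},\qquad A=\frac\kappa2\sinh2\zeta-k\zeta .$$
Here $A\ge0$ by Lemma S1. Since $\tanh A\le1$,
$$\begin{aligned}\frac{d\log R_2}{d\zeta}&=-\kappa\sinh2\zeta+(\kappa\cosh2\zeta-k)\tanh A-k\tanh k\zeta\\ &\le(\kappa e^{-2\zeta}-k)\tanh A-k\tanh k\zeta .\end{aligned}$$

We claim that $(\kappa e^{-2\zeta}-k)\tanh A\le\tanh k\zeta$. This is clear if $\kappa e^{-2\zeta}\le k$. Otherwise $e^{2\zeta}<\kappa/k\le3/2$, so $\sinh2\zeta\le2\zeta\cosh2\zeta\le13\zeta/6$ and $A\le5k\zeta/8$. Since also $\kappa e^{-2\zeta}-k\le1$, the claim follows.

The derivative is thus at most $-(k-1)\tanh k\zeta\le-(k/2)\tanh k\zeta$. Hence
$$R_2\sqrt{\cosh k\zeta}\quad\text{is nonincreasing in }\zeta.\tag{4}$$
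In particular, $R_2$ decreases with $\eta$.

*Step 2: proof of (a)–(c).* Let $\tau_i=\mathbf E_0(R_i-1)_+=\mathbf E_0(1-R_i)_+$ and $\tau=\min(\tau_1,\tau_2)$. For intervals $J$ symmetric about $\xi_0$, regard $\nu(J)$ as a function of $u=\pi_0(J)$. Its derivative is $R_2-1$, so it is concave. It vanishes at $0$ and $1$, and its maximum is $\tau_2$. It is therefore at least $\tau_2\min(u,1-u)$, which proves (a).

The same argument with $1-R_1$ proves (b). Part (c) follows from $\tau_1\le1-1/Z=1-\ell(0)$ and $\tau_2\le\ell(\xi_0)-1$.

*Step 3: the size of $\tau$.* Let $\sigma=(k+1)^{-1/2}$ and consider the events
$$\mathsf E_1=\{-\sigma/2\le S\le0\},\qquad \mathsf E_2=\{S\le-\sigma\}.$$
Their prior probabilities are positive and continuous in $k\in[2,\infty)$. They have positive limits as $k\to\infty$, because $S/\sigma$ tends in law to $N(0,1)$. So both are at least an absolute constant $c'>0$.

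Put $r=\sqrt{\cosh(km\sigma/8)}$. We use the inequality $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$. Since $\lambda\ge km$ by (3), it gives $\inf_{\mathsf E_2}R_1\ge r\sup_{\mathsf E_1}R_1$.

On $\{S\le0\}$ we have
$$e^{2\zeta}=\frac{1+m^2+2m|S|}{1-m^2},\qquad\text{so}\qquad \frac{d\zeta}{d|S|}\ge\frac m4 .$$
The values of $\zeta$ on $\mathsf E_2$ thus exceed those on $\mathsf E_1$ by at least $m\sigma/8$. By (4), $\inf_{\mathsf E_1}R_2\ge r\sup_{\mathsf E_2}R_2$.

It follows that each $R_i$ is either at least $r^{1/2}$ throughout one of the two events, or at most $r^{-1/2}$ throughout the other. Hence $\tau\ge c'(1-r^{-1/2})$. Since $(km\sigma)^2\ge2km^2/3$, this is at least $c_0\min(1,km^2)$ for an absolute $c_0>0$. ∎

**Lemma S4.** *We have $\Delta\ge\frac\tau2\int|h-\bar h|\,d\pi_0$.*

*Proof.* We first show that each level set $U=\{h>y\}$ satisfies
$$\nu(U)\ge\tau\varphi(\pi_0(U)).\tag{5}$$
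Since $\varphi$ is subadditive and continuous, it suffices to split $U$ into countably many disjoint pieces that each satisfy (5).

For $\xi\in U$ with $\xi<\xi_0$, the nonempty interval $I(\xi)=(|\xi|,2\xi_0-\xi)$ lies in $U$ by Lemma S2. For each connected component $(a,b)$ of the union of these intervals, form the piece
$$U'=(a,b)\cup\{\xi\in U:\ \xi<0,\ I(\xi)\subset(a,b)\}.$$
These pieces are disjoint and cover $U\cap(-\infty,0)$. They also cover all but at most one point of $U\cap[0,\xi_0)$, because $0\le\xi<\xi'<\xi_0$ implies $\xi'\in I(\xi)$. Up to a null set, the rest of $U$ lies in $[\xi_0,\infty)$, and it satisfies (5) by Lemma S3(c).

Fix a piece $U'$, and note that $a\ge0$ and $\xi_0<b\le\infty$. Let $J=(2\xi_0-b,b)$. Whenever $I(\xi)\subset(a,b)$, we have $|\xi|\ge a$ and $\xi\ge2\xi_0-b$. Hence $(a,b)\subset J$, and every negative point of $U'$ satisfies $2\xi_0-b\le\xi\le-a$.

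*Case 1: $2\xi_0-b\le-a$.* Up to endpoints, $J$ is the disjoint union of $U'$, the interval $J_0=(-a,a)$, and a set $W\subset(-\infty,0]$. By Lemma S3,
$$\begin{aligned}\nu(U')&=\nu(J)-\nu(J_0)-\nu(W)\\&\ge\tau\bigl[\varphi(\pi_0(J))+\varphi(\pi_0(J_0))+\pi_0(W)\bigr]\ge\tau\varphi(\pi_0(U')).\end{aligned}$$

*Case 2: $2\xi_0-b>-a$.* Now $U'=(a,b)$ is a terminal segment of $J_+=J\cap(0,\infty)$. By Lemma S3, and since $\pi_0(J_+)\le1/2$,
$$\nu(J_+)\ge\tau\bigl[\varphi(\pi_0(J))+\pi_0(J\setminus J_+)\bigr]\ge\tau\varphi(\pi_0(J_+))=\tau\pi_0(J_+).$$
Because $\ell$ increases, its $\pi_0$-average over $U'$ is at least its average over $J_+$. So $\nu(U')\ge\tau\pi_0(U')$, and (5) is proved.

Finally, integrate (5) over $y\in(0,1)$ and use $\varphi(u)\ge u(1-u)$:
$$\Delta\ge\tau\int_0^1\pi_0(h>y)\,\pi_0(h\le y)\,dy=\frac\tau2\iint|h(\xi)-h(\xi')|\,\pi_0(d\xi)\,\pi_0(d\xi').$$
Jensen's inequality completes the proof. ∎

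### Proof of Theorem 3.1

Let $\xi_*\in(0,\xi_0)$ solve $\ell(\xi_*)=1$. The continuous function $G(\xi)=\nu((\xi,\infty))$ vanishes at $\pm\infty$. It increases strictly up to $\xi_*$ and decreases strictly afterwards. For $\xi<\xi_*$, let $T\xi>\xi_*$ be the unique point with $G(T\xi)=G(\xi)$. The map $T$ carries the negative part of $\nu$ to its positive part. Thus, for bounded measurable $F$,
$$\int F\,d\nu=\int_{-\infty}^{\xi_*}\bigl[F(T\xi)-F(\xi)\bigr](1-\ell(\xi))\,\pi_0(d\xi).\tag{6}$$

For $t>\xi$, the number $\nu((\xi,t))=G(\xi)-G(t)$ has the sign of $t-T\xi$. Lemma S3(a) therefore gives $T\xi\le2\xi_0-\xi$. For $\xi<0$, Lemma S3(b) gives $T\xi\ge|\xi|$, and for $\xi\ge0$ this is automatic. So
$$|\xi|\le T\xi\le2\xi_0-\xi.\tag{7}$$

Define $w(\xi)=\frac14(\tanh^2T\xi-\tanh^2\xi)(1-\ell(\xi))\ge0$ for $\xi<\xi_*$, and $w=0$ elsewhere. By (6), (7) and Lemmas S1 and S2,
$$\Delta\ge\int w\,h(1-h)\,d\pi_0,\qquad \int w\,d\pi_0=\frac{\mathbf ES^2-\mathbf E_0S^2}4\ge\frac{m^2}{12}.\tag{8}$$

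We next bound $w$ from above. By (7) and the subadditivity of $\tanh$ on $[0,\infty)$, we have $\tanh T\xi\le\tanh|\xi|+2m$. Since $\ell\ge e^{-2\lambda}$, it follows that $w\le m\min(1,2\lambda)$. If $m\le1/2$, then Lemma S1 gives $\lambda\le2km$. If $m>1/2$, then $4km^2>1$. In both cases,
$$w\le4\min(1,km^2)\le4\tau/c_0 .$$

The function $u(1-u)$ is 1-Lipschitz on $[0,1]$. Hence (8) and Lemma S4 yield
$$\Delta\ge\frac{m^2}{12}\bar h(1-\bar h)-\frac{4\tau}{c_0}\int|h-\bar h|\,d\pi_0\ge\frac{m^2}{12}\bar h(1-\bar h)-\frac8{c_0}\Delta .$$
This is (2), with $c=1/[12(1+8/c_0)]$. ∎

### Proof of Theorem 3.2

We first derive a necessary condition.

**Lemma S5.** *Let a prior have mean $0$ and covariance $I$. Suppose that (1) holds for all inner product norms and all $x_0$ in a neighborhood of $0$. Then, for all $\theta,v\in\mathbb R^n$,*
$$\mathbf E_{\mathbf Q_\theta}(v\cdot X)^2\le|v|^2+2(v\cdot\theta)\,(v\cdot\boldsymbol\mu(\theta)).\tag{9}$$

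*Proof.* For $r>0$, the ellipsoids $\{y:(\theta\cdot y)^2+|y|^2/j\le r^2\}$ increase to $\{|\theta\cdot y|<r\}$ as $j\to\infty$. So $|\theta\cdot(X-x_0)|$ is stochastically smaller under $\mathbf P_\infty$ than under $\mathbf P_0$. Taking $x_0=\boldsymbol\mu(\varepsilon v)$, we obtain
$$F(\varepsilon):=\mathbf E_0\left[\Bigl(\frac{e^{\varepsilon v\cdot X}}{Z(\varepsilon v)}-1\Bigr)\cosh\bigl(\theta\cdot(X-\boldsymbol\mu(\varepsilon v))\bigr)\right]\le0$$
for all small $\varepsilon$ of either sign. The function $F$ is smooth and $F(0)=0$. Therefore $F'(0)=0$ and $F''(0)\le0$.

The first condition reads $\mathbf E_0[(v\cdot X)\cosh(\theta\cdot X)]=0$ for all $v$ and $\theta$. Thus the odd part of $Z$ has zero gradient, so $Z$ is even and $\mathbf P_0$ is symmetric.

Since $\boldsymbol\mu(\varepsilon v)=\varepsilon v+O(\varepsilon^2)$, the second condition reads
$$\mathbf E_0\bigl[((v\cdot X)^2-|v|^2)\cosh(\theta\cdot X)\bigr]\le2(v\cdot\theta)\,\mathbf E_0\bigl[(v\cdot X)\sinh(\theta\cdot X)\bigr].$$
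By symmetry, both hyperbolic functions can be replaced by $e^{\theta\cdot X}$. Division by $Z(\theta)$ gives (9). ∎

Theorem 3.1, Proposition 2.3 and affine invariance show that statement 3 implies statement 1, which trivially implies statement 2. For the remaining implication and the final assertion, normalize the prior affinely. It then suffices to show that a prior as in Lemma S5, with compact support $\mathcal X$, is supported on an ellipsoid. This is trivial for $n=1$, so let $n\ge2$.

Let $r=\max_{x\in\mathcal X}|x|$. For a unit vector $u$ and $t>0$, write $\boldsymbol\mu(tu)=\alpha u+z$ with $z\perp u$. Then $|\alpha|\le r$ and $|z|\le r$. If $z\neq0$, apply (9) with
$$\theta=tu,\qquad v=\frac z{|z|}-\frac{|z|}{2r}\,u .$$
Here $|v|^2\le2$, $v\cdot\theta=-t|z|/(2r)$ and $v\cdot\boldsymbol\mu(\theta)\ge|z|/2$. The left side of (9) is nonnegative, so
$$|z|^2\le4r/t .$$

Now $z$ is the gradient along the unit sphere of $\psi_t(u)=t^{-1}\log Z(tu)$. Hence the oscillation of $\psi_t$ over the sphere is $O(t^{-1/2})$. As $t\to\infty$, $\psi_t(u)$ converges to $\max_{x\in\mathcal X}u\cdot x$. The support function of $\mathcal X$ is therefore constant on the sphere, and $\mathcal X$ is a Euclidean ball. ∎

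### Proof of Corollary 3.3

Balls of prior probability $0$ or $1$ keep that probability. For any other ball $\mathsf B$ centered at $x_0$, put $q=\mathbf P_0(\mathsf B)$ and $\delta=c|x_0|^2<1$. By (2),
$$\frac{\mathbf P_\infty(\mathsf B)}{\mathbf P_\infty(\mathsf B^c)}\ge\frac{q\,(1+\delta-\delta q)}{(1-q)(1-\delta q)}\ge(1+\delta)\frac q{1-q}.$$
Since $|x|\le1$ on $\mathcal X$, replacing $\boldsymbol\lambda$ by $\hat{\boldsymbol\lambda}$ multiplies these odds by at least $e^{-2|\hat{\boldsymbol\lambda}-\boldsymbol\lambda|}\ge e^{-2\delta/5}$. As $(1+\delta)e^{-2\delta/5}>1$, we get $\mathbf Q_{\hat{\boldsymbol\lambda}}(\mathsf B)>q$. This proves K3, and K2 is immediate. The last assertion follows from the continuity of $\boldsymbol\mu^{-1}$. ∎

## S3. Proofs of results from Section 4

**Proof of Proposition 4.1.** The coordinates are independent under both measures. By Theorem 3.1 with $n=1$ and $\beta=0$, each $|X_i-x_{0i}|$ is stochastically smaller under $\mathbf P_\infty$ than under $\mathbf P_0$. Couple these variables monotonically, independently over $i$. The monotonicity of the norm then gives (1). ∎

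**Proof of Theorem 4.2.** Since $x_0$ is typical, $|x_0|^2\ge n/64$. Under either measure the coordinates are independent and lie in $[-1,1]$. Hoeffding's inequality gives
$$\Pr\bigl\{|x_0\cdot(X-\mathbb EX)|>|x_0|^2/16\bigr\}\le2e^{-|x_0|^2/512}\le2e^{-n/2^{15}},$$
where $\mathbb EX$ is the mean under that measure. Outside this exceptional event, $\|\Pi(X-\mathbb EX)\|_\infty\le1/16$. Put $Y=X-x_0$.

Under $\mathbf P_0$ the mean is $0$. Outside the exceptional event, both $\Pi Y=\Pi X-x_0$ and $Y-\Pi Y=X-\Pi X$ have supremum norm at most $17/16$. So $X\in\mathsf B$, which gives the first bound.

Under $\mathbf P_\infty$ the mean is $x_0$. Outside the exceptional event, $X\in\mathsf B$ implies $\|Y\|_\infty\le9/8$. This forces $\operatorname{sign}(x_{0i})X_i\ge-7/8$ for each of the at least $n/4$ indices with $1/4\le|x_{0i}|\le3/4$. These events are independent. Their tilt parameters lie in a fixed bounded interval, so each event has probability at most $1-q$ for an absolute $q>0$. Hence
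$$\mathbf P_\infty(\mathsf B)\le2e^{-n/2^{15}}+(1-q)^{n/4},$$
which gives the second bound. ∎

**Proof of Proposition 4.3.** Normalize $\mathbf Q$ to have mean $0$ and variance $1$. If it is Gaussian, then $\mathbf P_\infty=N(x_0,I)$. Inequality (1) becomes $\mathbf P_0(\mathsf K)\ge\mathbf P_0(x_0+\mathsf K)$ for symmetric convex $\mathsf K$, which is Anderson's inequality [2].

Conversely, let $M(a)$ be the mean of the tilt of $\mathbf Q$ with parameter $a$. Take $n=2j$, and apply Lemma S5 with
$$\theta=(a,\dots,a,b,\dots,b),\qquad v=(b,\dots,b,-a,\dots,-a),$$
where every block has length $j$. Since $v\cdot\theta=0$, Jensen's inequality and (9) give
$$j^2\bigl(bM(a)-aM(b)\bigr)^2\le j(a^2+b^2).$$
Letting $j\to\infty$ shows that $bM(a)=aM(b)$ for all $a$ and $b$. So $M$ is linear, the cumulant generating function of $\mathbf Q$ is quadratic, and $\mathbf Q$ is Gaussian. ∎
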